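# Sharp Fluctuation Bounds for Linear Stochastic Approximation from a Stationary Ergodic Sample

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the Robbins–Monro procedure $x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n)$ in a separable Hilbert space. The sample is stationary and ergodic with integrable norms, and the arithmetic means of the $A_n$ tend in norm to an operator with spectrum in the open right half-plane. Although $x_n$ may converge arbitrarily slowly, we prove that its $r$-variation is a.s. finite for every $r>2$. If the $A_n$ are symmetric, then a.s. the number of jumps larger than $\varepsilon$ is $o(\varepsilon^{-2})$ and $\sum\|x_n-\hat x_n\|^2/n<\infty$, where $\hat x_n$ solves the empirical equation. Examples show that these exponents are best possible and that the last jump bound can fail without symmetry.

## Introduction: Linear Regression

Let $(\xi_n,\eta_n)$ be a stationary ergodic sequence of pairs of vectors in $R^d$ with $\mathbb E\|\xi_1\|^2<\infty$ and $\mathbb E\|\eta_1\|<\infty$. Put $A_n=\xi_n\xi_n^T$ and $y_n=\eta_n$, and suppose that $A=\mathbb EA_1$ is invertible. A bar will denote the arithmetic mean of the first $n$ terms. The solution of $Ax=\mathbb Ey_1$ can be estimated directly by

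$$\hat x_n=\bar A_n^{-1}\bar y_n, \tag{1}$$

or recursively, from any $x_0$, by

$$x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n). \tag{2}$$

Györfi (1980) derived the convergence of (2) from laws of large numbers alone. No rate can be added in this generality, since for $d=1$, $\xi_n=1$ we have $x_n=\bar y_n$, and the ergodic theorem has no rate (Krengel (1978)).

We show that a quantitative conclusion holds nevertheless. For a sequence $z=(z_n)$, let $N_\varepsilon(z)$ be the supremum of all $k$ for which there are $m_1<n_1\le m_2<\dots\le m_k<n_k$ with $\|z_{n_i}-z_{m_i}\|>\varepsilon$ for all $i$.

**Proposition.** *In the above setting, almost surely*

$$\lim_{\varepsilon\to0}\varepsilon^2N_\varepsilon(x)=0\qquad\text{and}\qquad\sum_n\frac1n\|x_n-\hat x_n\|^2<\infty .$$

Here and below, the finitely many undefined $\hat x_n$ are set equal to $0$. By Kronecker's lemma, $\|x_n-\hat x_n\|=o((\log n)^{-1/2})$ along a set of logarithmic density one, whatever the dependence in the sample. The Proposition is a special case of Theorem 3.

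## Main Results

Let $X$ be a real Banach space, $y_n\in X$, and let $A,A_1,A_2,\dots$ be bounded linear operators on $X$. We use the conditions

$$\|\bar A_n-A\|\to0, \tag{3}$$

$$\sup_n\frac1n\sum_{i=1}^n\|A_i\|<\infty, \tag{4}$$

$$\text{the complex spectrum of }A\text{ lies in }\{\operatorname{Re}z>\delta\},\quad\text{where }\delta>0. \tag{5}$$

For an interval $J$ of integers and $1\le r<\infty$ put

$$V_r(z;J)=\sup_{n_0<\dots<n_k\text{ in }J}\Big(\sum_{i=1}^k\|z_{n_i}-z_{n_{i-1}}\|^r\Big)^{1/r}.$$

Let $V_\infty(z;J)$ be the diameter of $z$ on $J$, and let $W_r(z;J)=\sup_J\|z_n\|+V_r(z;J)$. We omit $J$ if it is the whole index set. Finally, $I_j=\{2^{j-1},\dots,2^j\}$ for $j\ge1$.

The first theorem is deterministic and assumes nothing about the $y_n$.

**Theorem 1.** *Under* (3), (4) *and* (5) *there are $C$ and $n_0=2^{j_0}$ such that for all $x_0$, all $(y_n)$, $1\le r\le\infty$ and $j>j_0$,*

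$$W_r(x-\hat x;I_j)\le C\Big(2^{-\delta j}\|x_{n_0}-\hat x_{n_0}\|+\sum_{i=j_0+1}^j2^{-\delta(j-i)}V_r(\hat x;I_i)\Big). \tag{6}$$

If $\bar y_n\to y$, then $\hat x_n\to A^{-1}y$, and (6) with $r=\infty$ gives $x_n\to A^{-1}y$. This consequence is Theorem 1 of Györfi (1980) when $X$ is a Hilbert space, $A$ is symmetric and the means of $\|A_n\|^2$ converge. Under (3)–(5) it is due to Walk and Zsidó (1989).

From now on $X$ is separable. A random operator is one whose value at each vector is measurable. We call the sample $(A_n,y_n)$ *admissible* if it is stationary and ergodic, $\mathbb E(\|A_1\|+\|y_1\|)<\infty$, and (3) holds a.s. for a nonrandom $A$ satisfying (5). If $A_1$ is Bochner integrable, the ergodic theorem gives (3) with $A=\mathbb EA_1$.

The space $X$ has *martingale cotype* $q\in[2,\infty)$ if

$$\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|^q\le C_X\,\mathbb E\|M_n\|^q \tag{7}$$

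for all $X$-valued martingales with $M_0=0$. Hilbert spaces satisfy (7) with $q=2$, and every uniformly convex space satisfies it for some $q$ (Pisier (1975)).

**Theorem 2.** *Let $X$ have martingale cotype $q$ and let the sample be admissible. Then a.s., for every $r\in(q,\infty)$,*

$$V_r(x)<\infty\qquad\text{and}\qquad\sum_jW_r(x-\hat x;I_j)^r<\infty .$$

*In particular, $N_\varepsilon(x)=O(\varepsilon^{-r})$ and $\sum\|x_n-\hat x_n\|^r/n<\infty$.*

**Theorem 3.** *Let $X$ be a Hilbert space and let the sample be admissible. Suppose that the $A_n$ are symmetric, or that the Hilbert–Schmidt norm of $A_1-A$ is integrable. Then a.s.*

$$\lim_{\varepsilon\to0}\varepsilon^2N_\varepsilon(x)=0\qquad\text{and}\qquad\sum_jW_2(x-\hat x;I_j)^2<\infty .$$

For uniformly positive and bounded operators we get an inequality whose constant depends neither on the dimension nor on the dependence in the sample. It needs neither ergodicity nor (3).

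**Theorem 4.** *Let $X$ be a Hilbert space, let $(A_n,y_n)$ be stationary, and let the $A_n$ be symmetric with $\mu I\le A_n\le I$ for a constant $\mu>0$. If $x_0=0$, then*

$$\sup_{\varepsilon>0}\varepsilon^2\,\mathbb EN_\varepsilon(x)+\mathbb E\sum_jW_2(x-\hat x;I_j)^2\le C(\mu)\,\mathbb E\|y_1\|^2 .$$

The last theorem shows that, in Hilbert space, the orders in Theorems 2 and 3 cannot be improved.

**Theorem 5.** *Let $g$ be a positive function on $(0,1)$ and let $x_0=0$.*

(a) *If $\lim_{\varepsilon\to0}\varepsilon^ag(\varepsilon)=0$ for every $a>0$, there is a uniformly bounded admissible sample in $\ell^2$ with $A=I$ and*

$$\limsup_{\varepsilon\to0}\varepsilon^2N_\varepsilon(x)/g(\varepsilon)=\infty\quad\text{a.s.} \tag{8}$$

*In particular, $V_2(x)$ can be a.s. infinite.*

(b) *If $\lim_{\varepsilon\to0}g(\varepsilon)=0$, such a sample exists with $A_n=I$ for all $n$.*

(c) *There is an admissible sample in $R$ with $A_n=2$ such that $\sum|x_n-\hat x_n|^p/n=\infty$ a.s. for all $1\le p<2$.*

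Kouritzin (1996) continued the study of (2) for positive semidefinite matrices. Tadić (2004) and Kouritzin and Sadeghi (2015) obtained rates for such procedures from assumed rates for the partial sums of the data. Theorems 2–4 assume no rate and no mixing. Unlike Theorem 1 they do assume stationarity. This cannot simply be omitted, because for $A_n=I$ every convergent sequence is a possible path.

For $A_n=I$ we are dealing with ergodic averages. Their variation and jump inequalities are due to Bourgain (1989) and Jones, Kaufman, Rosenblatt and Wierdl (1998); see Hong and Ma (2017) for vector values. In finite dimension those inequalities apply to $\bar A_n$ as well. In infinite dimension $V_r(\bar A)$ may be infinite for every finite $r$, as noted in the proof of Theorem 5. Thus the solutions obey fluctuation bounds which the coefficients do not.

Several tools below are borrowed. The summation by parts and the product estimate follow Györfi and Walk–Zsidó. Comparison with dyadic averages is the method of Jones et al. Counting jumps by stopping times goes back to Lépingle (1976) and Pisier and Xu (1988). Dyadic averages with matrix weights occur in Treil and Volberg (1997). The example in (a) was suggested by the matrix examples of Nazarov, Pisier, Treil and Volberg (2002) and Mei (2006).

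## Proofs

The constant $C$ may change from line to line. We use three elementary inequalities. For a sequence of operators $T_n$,

$$W_r(Tz;J)\le W_1(T;J)\,W_r(z;J). \tag{9}$$

If $r<\infty$ and the index set is partitioned into intervals $J$, then

$$V_r(z)\le2\Big(\sum_JW_r(z;J)^r\Big)^{1/r}, \tag{10}$$

because an increasing sequence of indices enters and leaves each $J$ at most once. Finally, for $m\ge1$,

$$N_{2\varepsilon}(z+z')\le N_\varepsilon(z)+m-1+\varepsilon^{-2}V_2(z';[m,\infty))^2. \tag{11}$$

Four lemmas are stated where they are needed and proved after Theorems 1–3.

*Proof of Theorem 1.* Put $\Phi_{n,k}=(I-A_n/n)\cdots(I-A_{k+1}/(k+1))$ and $\Phi_{n,n}=I$.

**Lemma 1.** *Under* (3)–(5), *$\|\Phi_{n,k}\|\le C(k/n)^\delta$ for all sufficiently large $k$ and all $n\ge k$.*

Choose $n_0=2^{j_0}$ so that this bound holds and $\bar A_k$ is invertible for $k\ge n_0$. For $c\in X$ and $k\ge n_0$ let

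$$s_k=\bar y_k-\bar A_kc=\bar A_k(\hat x_k-c),\qquad u_k=x_k-c-s_k .$$

Then (2) becomes

$$u_k=\Big(I-\frac1kA_k\Big)u_{k-1}+\frac1k(I-A_k)s_{k-1}, \tag{12}$$

so that

$$u_n=\Phi_{n,n_0}u_{n_0}+\sum_{k=n_0+1}^n\frac1k\Phi_{n,k}(I-A_k)s_{k-1}.$$

Write $\omega_i=V_\infty(\hat x;I_i)\le V_r(\hat x;I_i)$. Fix $n\in I_j$ and take $c=\hat x_n$. Then $u_n=x_n-\hat x_n$ and

$$\|u_{n_0}\|\le\|x_{n_0}-\hat x_{n_0}\|+C(\omega_{j_0+1}+\dots+\omega_j).$$

Also $\|s_{k-1}\|\le C(\omega_i+\dots+\omega_j)$ if $k\le n$ and $k-1,k\in I_i$. By (4),

$$\sum_{k\in I_i}(1+\|A_k\|)/k\le C. \tag{13}$$

Hence

$$\|x_n-\hat x_n\|\le C2^{-\delta j}\|x_{n_0}-\hat x_{n_0}\|+C\sum_{i=j_0+1}^j2^{-\delta(j-i)}\sum_{l=i}^j\omega_l .$$

Interchanging the sums, we see that this is bounded by the right side of (6).

To estimate the variation, take $c=\hat x_{2^{j-1}}$ instead and write

$$x_n-\hat x_n=u_n+(\bar A_n-I)(\hat x_n-c).$$

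By (13), $W_1(\bar A-I;I_j)\le C$. By (9), the second term therefore contributes at most $CV_r(\hat x;I_j)$. By (12) and (13),

$$V_1(u;I_j)\le C\max_{I_j}(\|u_n\|+\|s_n\|)\le C\big(\max_{I_j}\|x_n-\hat x_n\|+\omega_j\big).$$

This proves (6). ∎

*Proof of Theorems 2 and 3.* We first study $\hat x$, and for this purpose we may assume $A=I$. Indeed, passing to $(A^{-1}A_n,A^{-1}y_n)$ does not change $\hat x_n$. In the symmetric case we pass to $(A^{-1/2}A_nA^{-1/2},A^{-1/2}y_n)$, which multiplies $\hat x_n$ by $A^{1/2}$.

Extend the sample to a stationary sequence indexed by all integers. Let $b_0,b_1,\dots$ be independent fair bits, independent of the sample, and put $U_j=\sum_{i<j}b_i2^i$. The *cells of level $j$* are the sets

$$-U_j+l2^j+\{0,\dots,2^j-1\},\qquad l\in\mathbb Z.$$

Each cell of level $j+1$ consists of two cells of level $j$, called its halves, or siblings. The joint law of the sample and the cells is shift invariant. Let $K_j$ be the cell of level $j$ containing $0$. Its right neighbour $K_j^+$ is the cell of level $j$ containing $2^j$.

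Let $\mathcal G_j$ be generated by the shifted sample $(A_{n-U_j},y_{n-U_j})_n$ and the bits $b_i$, $i\ge j$. These $\sigma$-algebras decrease. By stationarity the shifted sample is independent of all the bits, so $(b_0,\dots,b_{j-1})$ is independent of $\mathcal G_j$. In particular, given $\mathcal G_{j+1}$, the cell $K_j$ is either half of $K_{j+1}$ with probability $1/2$. *Martingales and stopping times will refer to decreasing $j$.*

Put $a_n=1+\|A_n\|+\|y_n\|$ and $L=1+\mathbb Ea_1$. Write $A_K,y_K,a_K$ for the means over a cell $K$. Fix $0<\theta\le1/2$. A cell $K$ is *good* if $|K|\ge2$ and

$$\|A_Q-I\|\le\theta,\qquad a_Q\le L$$

whenever $Q$ is a cell containing $K$ or the sibling of such a cell. Otherwise $K$ is *bad*. Every cell containing a good cell is good. Siblings are both good or both bad, so the event that $K_j$ is good belongs to $\mathcal G_{j+1}$.

Almost surely, $K_j$ and $K_j^+$ are good for all large $j$. To see this, note that $\|A_{K_j}-I\|$ and $|a_{K_j}-\mathbb Ea_1|$ are nonnegative reverse submartingales. They tend to $0$ in probability by stationarity, hence a.s. The means over $K_j^+=(u,u+2^j]$, where $0\le u<2^j$, have the same limits by (3) and the ergodic theorem. Every cell containing $K_j^+$ is some $K_l$ or $K_l^+$. Finally, the mean over the sibling of a cell is twice the mean over their union minus the mean over the cell.

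For good $K$ put $c_K=A_K^{-1}y_K$, so that $\|c_K\|\le2L$. For bad $K$ let $c_K$ be the value on the smallest good cell containing $K$. Then $c_j=c_{K_j}$ is $\mathcal G_j$-measurable. Write $c=(c_j)_{j\ge0}$.

**Lemma 2.** *If* (7) *holds and $q<r<\infty$, then $\mathbb EV_r(c)^r<\infty$ for sufficiently small $\theta$.*

**Lemma 3.** *If $X$ is a Hilbert space and the $A_n$ are symmetric, then $\mathbb E\sum\|c_j-c_{j+1}\|^2<\infty$ and $\varepsilon^2N_\varepsilon(c)\to0$ a.s.*

**Lemma 4.** *If $1<r<\infty$ and $\mathbb E\sum\|c_j-c_{j+1}\|^r<\infty$, then $\sum_jW_r(\hat x-c_j;I_j)^r<\infty$ a.s.*

Call a sequence $z$ *$r$-negligible* if $\sum_jW_r(z;I_j\setminus\{2^j\})^r<\infty$. By (10), $V_r(z;[m,\infty))$ is then finite and tends to $0$ as $m\to\infty$. Adding such a sequence preserves finiteness of $V_r$. For $r=2$ it also preserves the property $\varepsilon^2N_\varepsilon\to0$, by (11).

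Put $j(n)=\lfloor\log_2n\rfloor+1$. In the setting of Theorem 2, Lemmas 2 and 4 show that $\hat x_n-c_{j(n)}$ is $r$-negligible and that

$$V_r(\hat x)<\infty,\qquad\sum_jV_r(\hat x;I_j)^r<\infty\quad\text{a.s.} \tag{14}$$

For symmetric $A_n$ in Hilbert space, Lemmas 3 and 4 give in the same way

$$\varepsilon^2N_\varepsilon(\hat x)\to0,\qquad\sum_jV_2(\hat x;I_j)^2<\infty\quad\text{a.s.} \tag{15}$$

In the Hilbert–Schmidt case, apply (15) with identity operators to the Hilbert space valued sample $(A_n-A,y_n)$. For large $n$, the original $\hat x_n$ is a Lipschitz function of the means of this sample. So (15) holds in this case too.

Now return to the original operators. Convolution with $(2^{-\delta j})_{j\ge0}$ is bounded on $\ell^r$. Hence (6) and (14) give $\sum_jW_r(x-\hat x;I_j)^r<\infty$, while (6) and (15) give the same with $r=2$. Thus $x-\hat x$ is negligible, and the first assertions of (14) and (15) pass to $x$. In Theorem 2 it suffices to consider rational $r$. ∎

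*Proof of Lemma 1.* Choose $\delta'>\delta$ for which (5) still holds. In the equivalent norm $|u|=\sup_{t\ge0}e^{\delta't}\|e^{-tA}u\|$ we have $|I-A/n|\le1-\delta'/n+O(n^{-2})$. With $E_n=\bar A_n-A$,

$$(I+E_n)\Big(I-\frac{A_n}n\Big)=\Big(I-\frac An\Big)(I+E_{n-1})+\frac{AE_{n-1}-E_{n-1}-E_nA_n}{n}.$$

So for each $\kappa>0$ and all large $n$,

$$\big|(I+E_n)(I-A_n/n)(I+E_{n-1})^{-1}\big|\le\exp\frac{-\delta'+\kappa(1+\|A_n\|)}n .$$

By (4) and partial summation, $\sum_{k<i\le n}(1+\|A_i\|)/i\le C_0(1+\log(n/k))$. Take $\kappa=(\delta'-\delta)/C_0$ and multiply the inequalities. ∎

*Proof of Lemma 2.* Fix $p\in(q,r)$ and take $\theta<1/4$ so small that

$$1+C_X(3/\theta)^q\le(4\theta)^{-p}.$$

Put $\varepsilon_k=4L(4\theta)^k$. We construct nested partitions of the levels $J,J-1,\dots,0$ into runs, where $J$ is a fixed integer. Partition $0$ is a single run. To obtain partition $k+1$, go through each run of partition $k$ and start a new run whenever $c_j$ differs by more than $\varepsilon_{k+1}$ from its value at the latest start.

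All starts are stopping times. On a run of partition $k$ with start $\tau$ we have $\|c_j-c_\tau\|\le\varepsilon_k$. Since $c_j=c_{j+1}$ when $K_j$ is bad, every start other than $J$ occurs at a good cell. Let $\nu_k$ be the number of runs of partition $k$.

Consider the $i$-th run of partition $k$, on the event that it exists and that its start $\tau$ is at a good cell. For $j\le\tau$,

$$M_j=y_{K_j}-A_{K_j}c_\tau$$

is a martingale with $M_\tau=0$. At the good levels of the run, $M_j=A_{K_j}(c_j-c_\tau)$, so

$$\|M_j-(c_j-c_\tau)\|\le\theta\varepsilon_k,\qquad\|M_j\|\le2\varepsilon_k. \tag{16}$$

The two possible values of a step of $M$ are opposite, so its length is predictable. Stop $M$ before any step that leads to a bad cell or is longer than $4\varepsilon_k$, and immediately after leaving the run. The stopped martingale is bounded by $6\varepsilon_k$ and agrees with $M$ at all good levels of the run.

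By (16), between consecutive starts of partition $k+1$ inside this run, $M$ moves by more than $\varepsilon_{k+1}-2\theta\varepsilon_k=2\theta\varepsilon_k$. Apply (7) to the stopped martingale sampled at these starts, using its terminal value once the starts are exhausted. The expected number of additional starts in the $i$-th run is then at most $C_X(3/\theta)^q$ times the probability that this run exists. Summing over $i$ and using induction on $k$, we get

$$\mathbb E\nu_k\le(4\theta)^{-pk}.$$

Along a monotone sequence of levels, at most $\nu_k$ increments of $c$ exceed $2\varepsilon_k$, and none exceeds $\varepsilon_0$. Therefore

$$\mathbb EV_r(c;[0,J])^r\le\sum_{k\ge1}(2\varepsilon_{k-1})^r\,\mathbb E\nu_k\le C\sum_{k\ge1}(4\theta)^{(r-p)k}<\infty .$$

The bound does not depend on $J$. Let $J\to\infty$. ∎

*Proof of Lemma 3.* Let $B_j=A_K$, where $K$ is the smallest good cell containing $K_j$. Then $\frac12I\le B_j\le\frac32I$. Put

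$$\|u\|_j^2=(B_ju,u),\qquad v_j=\mathbb E\big(\|c_j-c_{j+1}\|_j^2\mid\mathcal G_{j+1}\big).$$

Since goodness is predictable, $B_j$ and $B_jc_j$ are martingales. Hence $\mathbb E(B_j(c_j-c_{j+1})\mid\mathcal G_{j+1})=0$. By the symmetry of $B_j$, for bounded $\mathcal G_{j+1}$-measurable $u$,

$$\mathbb E\big(\|c_j-u\|_j^2\mid\mathcal G_{j+1}\big)=\|c_{j+1}-u\|_{j+1}^2+v_j. \tag{17}$$

Taking $u=0$ gives $\mathbb E\sum v_j\le6L^2$, which proves the first assertion.

Put $R_m=\sum_{j\ge m}v_j$, and fix $m<J$ and $\varepsilon\le1$. Let $\tau_0=J$, and let $\tau_{k+1}$ be the largest $j\in[m,\tau_k)$ with $\|c_j-c_{\tau_k}\|>\varepsilon$, if there is one. Let $\nu$ be the number of passages from $\tau_k$ to $\tau_{k+1}$. Then $N_{2\varepsilon}(c;[m,J])\le\nu$.

Call a passage *short* if $\sum_{\tau_{k+1}\le j<\tau_k}v_j\le\varepsilon^2/4$. Apply (17) with $u=c_{\tau_k}$, stopping at $\tau_{k+1}$, at $m$, or just before the sum of the $v_j$ would exceed $\varepsilon^2/4$, whichever comes first. The stopped value of $\|c_j-u\|_j^2$ has conditional mean at most $\varepsilon^2/4$, and it exceeds $\varepsilon^2/2$ after a short passage. So, given $\mathcal G_{\tau_k}$, a short passage follows with probability at most $1/2$.

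There are $\nu+1$ attempts, and at most $4R_m\varepsilon^{-2}$ passages are not short. Hence

$$\nu\le4R_m\varepsilon^{-2}+\tfrac12(\nu+1)+Z,$$

where $Z$ is the sum of the conditionally centred indicators of short passages. We have $\mathbb EZ=0$ and $\mathbb EZ^2\le\mathbb E\nu$. Taking expectations gives $\mathbb E\nu\le C\varepsilon^{-2}$, and Chebyshev's inequality yields

$$\mathbb P\big(N_{2\varepsilon}(c;[m,J])>8R_m\varepsilon^{-2}+1+2\varepsilon^{-3/2}\big)\le C\varepsilon .$$

Let $J\to\infty$ and apply the Borel–Cantelli lemma with $\varepsilon=2^{-k}$. The levels below $m$ add at most $m$ jumps, and $N_\varepsilon$ is monotone in $\varepsilon$. Thus $\limsup\varepsilon^2N_\varepsilon(c)\le128R_m$ a.s. Finally, $R_m\to0$ a.s. ∎

*Proof of Lemma 4.* For a cell $Q$ with good halves, let $D_Q$ be the larger of the distances $\|c_{Q'}-c_Q\|$ over its halves $Q'$. Let $D_Q=1$ if $Q$ is good and its halves are bad, and let $D_Q=0$ if $Q$ is bad. Put $t_l=\|D_{K_l}\|_{L^r}$. Exactly one $K_l$ is good with bad halves, so

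$$\sum_{l\ge1}t_l^r\le1+2\,\mathbb E\sum_j\|c_j-c_{j+1}\|^r<\infty. \tag{18}$$

For a good cell $Q$ and $i$ in a half $Q'$ of $Q$, define

$$h_Q(i)=\begin{cases}A_i(c_{Q'}-c_Q)&\text{if the halves are good,}\\ y_i-A_ic_Q&\text{if they are bad.}\end{cases}$$

Then

$$\sum_{i\in Q}h_Q(i)=0,\qquad\sum_{i\in Q}\|h_Q(i)\|\le2L^2|Q|D_Q. \tag{19}$$

Let $K$ be a good cell of level $j$. For $i\in K$, telescoping shows that $y_i-A_ic_K$ is the sum of $h_Q(i)$ over the good cells $Q$ with $i\in Q\subset K$. Consider

$$F_K(n)=\sum_{i\in K,\ i\le n}(y_i-A_ic_K),\qquad n\in\mathbb Z.$$

By (19), the contribution of a fixed level to $F_K$ returns to zero at the end of each cell of that level. Applying (10) to each level, we obtain $V_r(F_K)\le C2^j\beta_K$, where

$$\beta_K=\sum_{l=1}^j2^{l-j}\Big(\sum_{Q\subset K,\ |Q|=2^l}D_Q^r\Big)^{1/r}.$$

Put $\gamma_j=\|c_{K_j^+}-c_j\|$, and let $j$ be so large that $K_j$ and $K_j^+$ are good. For $0\le n\le2^j$,

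$$F(n):=\sum_{i=1}^n(y_i-A_ic_j)=F_{K_j}(n)-F_{K_j}(0)+F_{K_j^+}(n)+\sum_{i\in K_j^+,\ i\le n}A_i(c_{K_j^+}-c_j).$$

The last term has total variation at most $L2^j\gamma_j$, and $F(0)=0$.

Now $\hat x_n-c_j=G_nF(n)$ with $G_n=(n\bar A_n)^{-1}$. For large $n$ we have $\|G_n\|\le2/n$ and $G_n-G_{n-1}=-G_nA_nG_{n-1}$. Hence $W_1(G;I_j)\le C2^{-j}$ for large $j$. By (9), a.s. for all large $j$,

$$W_r(\hat x-c_j;I_j)\le C(\beta_{K_j}+\beta_{K_j^+}+\gamma_j). \tag{20}$$

Given $\mathcal G_j$, the cell $K_l$ is uniformly distributed among the $2^{j-l}$ cells of level $l$ in $K_j$. Thus the inner sum in $\beta_{K_j}$ has mean $2^{j-l}t_l^r$. By Minkowski's inequality and shift invariance,

$$\|\beta_{K_j^+}\|_{L^r}=\|\beta_{K_j}\|_{L^r}\le\sum_{l=1}^j2^{-(j-l)(1-1/r)}t_l. \tag{21}$$

To estimate $\gamma_j$, follow the cells containing $K_j$ and $K_j^+$ upwards until they coincide. At level $l-1\ge j$ they are distinct exactly when $b_j=\dots=b_{l-2}=1$, a condition that is empty for $l=j+1$. This event has probability $2^{-(l-1-j)}$ and is independent of $\mathcal G_l$. On it, passing to level $l$ changes the two values of $c$ by at most $2D_{K_l}+D_{K_l^+}$ in total, and this bound is $\mathcal G_l$-measurable. Therefore

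$$\|\gamma_j\|_{L^r}\le3\sum_{l>j}2^{-(l-1-j)/r}t_l. \tag{22}$$

By (21), (22) and Young's convolution inequality,

$$\mathbb E\sum_j(\beta_{K_j}+\beta_{K_j^+}+\gamma_j)^r\le C\sum_lt_l^r. \tag{23}$$

The lemma follows from (18), (20) and (23). ∎

*Proof of Theorem 4.* Assume $\mathbb E\|y_1\|^2<\infty$. Use the same cells, but do not normalize, and declare all cells good, including single points. Thus $c_K=A_K^{-1}y_K$ and $B_j=A_{K_j}$. Identity (17) holds for square integrable $u$. With $u=0$ it gives

$$\mu\,\mathbb E\sum_j\|c_j-c_{j+1}\|^2\le\mathbb E\sum_jv_j\le\mu^{-1}\mathbb E\|y_1\|^2 .$$

Take the stopping times of Lemma 3 with $m=0$ and any $\varepsilon>0$, setting nonexistent ones equal to $0$. Applying (17) between consecutive times gives $\mu\varepsilon^2\mathbb E\nu\le\mathbb E\sum v_j$. Hence

$$\varepsilon^2\,\mathbb EN_{2\varepsilon}(c)\le\mu^{-2}\mathbb E\|y_1\|^2. \tag{24}$$

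In the proof of Lemma 4, only the first case of $h_Q$ now occurs. The telescoping remains valid because $y_i=A_ic_{\{i\}}$. The term $1$ disappears from (18), the factor $2L^2$ in (19) becomes $1$, and $\|G_n\|\le1/(\mu n)$ for all $n$. So (20) holds for all $j\ge1$, and (23) gives

$$\mathbb E\sum_jW_2(\hat x-c_j;I_j)^2\le C(\mu)\mathbb E\|y_1\|^2. \tag{25}$$

Moreover, $\|\Phi_{n,k}\|\le\prod_{k<i\le n}(1-\mu/i)\le2(k/n)^\mu$ for $k\ge1$. The proof of Theorem 1 therefore gives (6) with $n_0=1$, $\delta=\mu$ and $C=C(\mu)$. Since $\|x_1-\hat x_1\|\le\|y_1\|/\mu$, (25) yields the required bound for $x-\hat x$.

By this bound, (25) and (10), the sequence $z_n=x_n-c_{j(n)}$ satisfies $\mathbb EV_2(z)^2\le C(\mu)\mathbb E\|y_1\|^2$. The jump bound follows from (24) and (11) with $m=1$. ∎

*Proof of Theorem 5.* We prove (a) and (b) together. For $0<\alpha\le1/8$, consider a finite square matrix with entries

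$$T_{sl}=\frac{\alpha}{l-s+\alpha}.$$

Its diagonal entries are $1$. Multiplying the entries by $(-1)^{l-s}\sin(\pi\alpha)/(\pi\alpha)$ gives the Toeplitz matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi e^{i(l-s+\alpha)\lambda}d\lambda$. The latter differs from $I$ in norm by at most $\sup_{|\lambda|\le\pi}|e^{i\alpha\lambda}-1|\le\pi\alpha$. It follows that $\|T-I\|\le4\alpha$.

Let $w_1,\dots,w_t$ solve $\sum_{l\le t}T_{sl}w_l=1$ for $s=1,\dots,t$. Comparing zeros and the values at infinity, we find

$$1-\sum_{l=1}^t\frac{\alpha w_l}{l+\alpha-z}=\prod_{l=1}^t\frac{l-z}{l+\alpha-z}.$$

The residue at $z=t+\alpha$ gives

$$w_t=\prod_{l=1}^{t-1}(1+\alpha/l)\ge t^\alpha. \tag{26}$$

For $\alpha=0$ put $T=I$. Then (26) still holds.

Let $\alpha_k=1/(8k)$ in (a) and $\alpha_k=0$ in (b). For an even integer $m_k$ put $\varepsilon_k=2^{-k-3}m_k^{\alpha_k-1/2}$. In either case, the assumption on $g$ allows us to choose $m_k$ so large that

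$$\varepsilon_k^2m_k/2=2^{-2k-7}m_k^{2\alpha_k}\ge k\,g(\varepsilon_k). \tag{27}$$

Let $X$ be the Hilbert sum of the spaces $R^{m_k}$, and let $T^{(k)}$ be the above matrix of order $m_k$ with parameter $\alpha_k$. For a family $\sigma$ of signs $\sigma_{k,t}$, $1\le t\le m_k$, put $S_k=\operatorname{diag}(\sigma_{k,t})_t$ and

$$A(\sigma)=\bigoplus_kS_kT^{(k)}S_k,\qquad y(\sigma)=\bigoplus_k2^{-k}m_k^{-1/2}(\sigma_{k,t})_t .$$

Both are norm continuous functions of $\sigma$, with $\|A(\sigma)-I\|\le1/2$ and $\|y(\sigma)\|\le1$. Under independent fair signs, the mean of $A(\sigma)$ is $I$.

Enumerate the signs as $\sigma_1,\sigma_2,\dots$, block after block, with $t$ decreasing inside each block. Average $A(\sigma)$ and $y(\sigma)$ over the first $l$ signs, and let $\zeta_l(\sigma)$ solve the resulting equation.

If exactly $\sigma_{k,1},\dots,\sigma_{k,t}$ remain unaveraged in block $k$, the averaged matrix in that block is the direct sum of its leading $t\times t$ section and an identity. The solution there vanishes beyond coordinate $t$. By (26), its $t$-th coordinate has modulus at least $2^{-k}m_k^{-1/2}t^{\alpha_k}$, and this coordinate becomes zero at the next averaging. Taking $t>m_k/2$, we see that block $k$ supplies $m_k/2$ indices $l$ with

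$$\|\zeta_l-\zeta_{l-1}\|\ge4\varepsilon_k. \tag{28}$$

Now let the $\sigma_l(n)$ be independent stationary symmetric two-state Markov chains, with flip probabilities $p_l$ to be chosen. Put $A_n=A(\sigma(n))$ and $y_n=y(\sigma(n))$. If $0<p_l\le1/2$ for all $l$, this sample is mixing and admissible.

Fix positive tolerances $\rho_l$ such that $\rho_{l-1},\rho_l\le\varepsilon_k$ whenever $l$ belongs to block $k$. Starting with $n_0=1$, we choose $p_l$ and $n_l$ inductively. Put $p_l=2^{-l}/n_{l-1}$, and consider the auxiliary sample in which all chains of index greater than $l$ are frozen at their values at time $1$. Its law depends only on $p_1,\dots,p_l$. By the ergodic theorem and Theorem 1, applied conditionally on the frozen signs, its iterates converge a.s. to $\zeta_l(\sigma(1))$. Choose $n_l>n_{l-1}$ so that the error at time $n_l$ exceeds $\rho_l$ with probability at most $2^{-l}$.

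The true and the auxiliary sample differ up to time $n_l$ with probability at most $n_l\sum_{i>l}p_i\le2^{-l}$. By the Borel–Cantelli lemma, a.s. $\|x_{n_l}-\zeta_l(\sigma(1))\|\le\rho_l$ for all large $l$. By (28), $N_{\varepsilon_k}(x)\ge m_k/2$ for all large $k$, and (27) gives (8).

The same choice of time scales can make $\bar A_{n_l}$ follow the successive averages of $A(\sigma)$ as closely as we wish. For $A(\sigma)=I+\operatorname{diag}\big(\sigma_l/(4\log(l+1))\big)$ this produces bounded symmetric $A_n$ which satisfy (3) and have $V_r(\bar A)=\infty$ a.s. for all finite $r$.

For (c), let $y_n$ be a centred stationary Gaussian sequence with spectral density

$$f(\lambda)=\frac1{|\lambda|\log(1/|\lambda|)\,(\log\log(1/|\lambda|))^2}\qquad\text{for }0<|\lambda|<1/10,$$

and $f=0$ elsewhere. This density is integrable, and the sequence is ergodic. With $A_n=2$, (2) gives $n(n-1)x_n=\sum_{k\le n}(k-1)y_k$. Hence, for $n\ge2$,

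$$x_n-\hat x_n=\frac1{n(n-1)}\sum_{k=1}^n\Big(k-\frac{n+1}2\Big)y_k .$$

Put $s_k=k-(n+1)/2$. For $1/n\le\lambda\le2/n$, the transfer function of this filter has modulus

$$\frac{\sum_ks_k\sin(s_k\lambda)}{n(n-1)}\ge\frac{\lambda\sum_ks_k^2}{2n(n-1)}\ge\frac1{24}.$$

So $\mathbb E|x_n-\hat x_n|^2\ge C^{-1}(\log n)^{-1}(\log\log n)^{-2}$ for large $n$. Since the variables are Gaussian, $\sum\mathbb E|x_n-\hat x_n|^p/n=\infty$ for $1\le p<2$.

A measurable seminorm of a centred Gaussian sequence is either a.s. infinite or has finite moments of all orders (Fernique (1975)). Thus the series in (c) diverges a.s. for each such $p$. Since $x_n-\hat x_n\to0$ a.s., it suffices to use a sequence of exponents increasing to $2$. ∎
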